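# A Short Convergence Proof for Provably Robust AdaBoost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boosting can turn weakly robust classifiers into a strongly robust one. Guo et al. (2022) showed that their PRAdaBoost algorithm has adversarial training error at most $\exp(-2\sum_t\gamma_t^2)$, where $\gamma_t$ is the advantage of the $t$-th base learner under attack. This work proves the same bound by following a single quantity, the normalized weight of one attacked example. We expand a lower bound on the logarithm of its growth as a power series: the odd terms are the ensemble's vote for the wrong label, and the quadratic terms sum to $2\sum_t\gamma_t^2$. The proof is self-contained, uses no surrogate loss, and never evaluates the normalization factors.

## 1. Introduction

Small perturbations of an input can change the prediction of a tree ensemble (Kantchelian et al., 2016), and several boosting methods have been designed to resist them with guarantees (Andriushchenko & Hein, 2019; Abernethy et al., 2021). Among these is PRAdaBoost, due to Guo et al. (2022). Their main theorem (Theorem 4.1 there) shows that the training error bound of AdaBoost (Freund & Schapire, 1997) remains valid when all errors are measured adversarially.

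The usual proof of such a bound compares two estimates. The weight of a misclassified example stays large, while the total weight shrinks in each iteration by a factor $Z_t$, which has to be evaluated and then bounded. Table 1 lists what the different proofs keep track of.

*Table 1. Comparisons of proofs of the adversarial training error bound.*

| Proof | Quantities followed through the iterations | Evaluates $Z_t$ |
|---|---|---|
| This work | normalized weight of an example | no |
| Classical proof, applied to worst-case predictions | weight of an example; total weight | yes |
| Guo et al. (2022) | weights; normalization factors; adversarial exponential loss | yes |

The contributions are as follows:

- We read both the vote and the convergence rate off one series, that of $-\ln(1-s)$. This replaces the two estimates by one.
- We obtain the theorem of Guo et al. (2022) under the same assumptions and with the same constant. The adversary enters through one fixed adversarial example, so no lemma on maxima of products and no appeal to the classical AdaBoost theorem is needed.

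Section 2 recalls the algorithm. Section 3 states the theorem and compares the proofs, and Section 4 concludes. Appendix A contains the complete proof.

## 2. Preliminaries

Let $S_n=\{(\boldsymbol x_1,y_1),\dots,(\boldsymbol x_n,y_n)\}$ be a training sample with $\boldsymbol x_i\in\mathbb R^d$ and $y_i\in\{-1,1\}$. An adversary may move $\boldsymbol x_i$ to any point of
$$\mathcal N_\epsilon(\boldsymbol x_i)=\{\boldsymbol z\colon\|\boldsymbol z-\boldsymbol x_i\|_\infty\le\epsilon\}.$$
We write $[k]=\{1,\dots,k\}$, and $\mathbb I[\cdot]$ for the indicator function.

PRAdaBoost starts from the weights $w_{1,i}=1$. We denote the normalized weights by $p_{t,i}=w_{t,i}/\sum_j w_{t,j}$, so that $p_{1,i}=1/n$. In iteration $t\in[T]$, the algorithm trains a base learner $h_t$ with values in $\{-1,1\}$. The examples on which $h_t$ can be fooled, and its weighted adversarial error, are
$$A_t=\{i\in[n]\colon h_t(\boldsymbol z)\ne y_i\text{ for some }\boldsymbol z\in\mathcal N_\epsilon(\boldsymbol x_i)\},\qquad \epsilon_t=\sum_{i\in A_t}p_{t,i}.$$
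With $\gamma_t=1/2-\epsilon_t$, the algorithm sets
$$\alpha_t=\frac12\ln\frac{1-\epsilon_t}{\epsilon_t}=\frac12\ln\frac{1+2\gamma_t}{1-2\gamma_t},\tag{1}$$
$$w_{t+1,i}=w_{t,i}\max_{\boldsymbol z\in\mathcal N_\epsilon(\boldsymbol x_i)}\exp(-y_i\alpha_th_t(\boldsymbol z)).\tag{2}$$
Its output is $H=\operatorname{sign}(\sum_{t=1}^T\alpha_th_t)$, with any convention for $\operatorname{sign}(0)$.

Eqn. (1) presupposes $\epsilon_t>0$. If some $\epsilon_t=0$, the usual convention is to stop and output $h_t$, whose adversarial training error is zero, and there is nothing to prove.

## 3. Convergence of Provably Robust AdaBoost

We prove the following statement, which is Theorem 4.1 of Guo et al. (2022).

**Theorem 3.1.** *If $\gamma_t>0$ for every $t\in[T]$, then the output $H$ of PRAdaBoost satisfies*
$$\frac1n\sum_{i=1}^n\max_{\boldsymbol z\in\mathcal N_\epsilon(\boldsymbol x_i)}\mathbb I[H(\boldsymbol z)\ne y_i]\le\exp\Big(-2\sum_{t=1}^T\gamma_t^2\Big).$$

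The adversarial training error therefore decays exponentially in $T$ when the advantages stay bounded away from zero.

The idea of the proof is to fix one adversarial example. In iteration $t$, the normalized weight of the training example it came from is multiplied by at least $1/(1-s_t)$, where $s_t=2\gamma_t$ if $h_t$ is fooled and $s_t=-2\gamma_t$ otherwise. The odd part of $-\ln(1-s_t)$ is $\pm\alpha_t$, exactly the vote of $h_t$ for the wrong label. If the attack succeeds, these votes have a nonnegative sum. The even parts, each at least $2\gamma_t^2$, then force the weight to be large. Appendix A gives the details.

The argument uses neither the shape of $\mathcal N_\epsilon(\boldsymbol x_i)$ nor the way $h_t$ is trained. It applies to any nonempty perturbation sets and any binary base learners.

**Comparisons with previous work**

Guo et al. (2022) adapt the analysis of Schapire & Singer (1999). They bound the adversarial $0/1$ loss by the adversarial exponential loss, and use a lemma to move the maximum inside a product. They then identify the result with $\prod_tZ_t$, evaluate each $Z_t$, and bound it.

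The shortest earlier route that we know combines the classical proof with the observation that boosting can be run on worst-case predictions (Montasser et al., 2019; Abernethy et al., 2021). One unrolls the weights to show that $w_{T+1,i}\ge1$ whenever $H$ can be fooled on example $i$. One then unrolls the total weight, using
$$Z_t=\frac{\sum_iw_{t+1,i}}{\sum_iw_{t,i}}=\epsilon_te^{\alpha_t}+(1-\epsilon_t)e^{-\alpha_t}=2\sqrt{\epsilon_t(1-\epsilon_t)}=\sqrt{1-4\gamma_t^2}\le e^{-2\gamma_t^2}.$$
The present proof unrolls one recursion instead of two. From the calculation above it needs only that the two summands are equal, which is the definition of $\alpha_t$. Their common value is never computed, and the exponent $2\gamma_t^2$ appears directly as a term of the series.

The saving over this route is modest, since the classical proof is already short. The two arguments are also algebraically related: the even part of our series equals $-\ln Z_t$. We thus claim a more direct derivation of the same inequality.

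Several ingredients are known. That misclassified examples must be heavy, and hence few, is the standard explanation of the AdaBoost bound (Freund & Schapire, 1997; Schapire & Freund, 2012). It is also standard that the update gives half of the weight to the errors, and Eqn. (3) below is the adversarial form of the iterated map studied by Rudin et al. (2004).

The closest work is that of Nock & Nielsen (2007), who analyze a real-valued, non-adversarial AdaBoost through a closed-form normalized update. Their analysis passes through the exponential loss and a product of square roots. More recently, Balsubramani (2026) recovered the classical rate from an exact identity for the exponential loss, and noted the higher-order terms in $\gamma_t$ that this rate discards. We are not aware of an earlier proof that splits the logarithmic growth of a single weight into odd and even terms.

## 4. Conclusion

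The convergence theorem for PRAdaBoost follows from the fact that each update balances the weights, together with the power series of the logarithm. The balancing step relies on the base learners being binary. A natural question for future work is whether robust boosting with real-valued trees, as in Andriushchenko & Hein (2019), admits an equally short analysis.

## References

Abernethy, J., Awasthi, P., and Kale, S. A multiclass boosting framework for achieving fast and provable adversarial robustness. *arXiv:2103.01276*, 2021.

Andriushchenko, M. and Hein, M. Provably robust boosted decision stumps and trees against adversarial attacks. In *Advances in Neural Information Processing Systems 32*, 2019.

Balsubramani, A. The concentration game: Bayesian updating, regret, and information. *arXiv:2608.18061*, 2026.

Freund, Y. and Schapire, R. E. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

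Guo, J.-Q., Teng, M.-Z., Gao, W., and Zhou, Z.-H. Fast provably robust decision trees and boosting. In *Proceedings of the 39th International Conference on Machine Learning*, 2022.

Kantchelian, A., Tygar, J. D., and Joseph, A. Evasion and hardening of tree ensemble classifiers. In *Proceedings of the 33rd International Conference on Machine Learning*, 2016.

Montasser, O., Hanneke, S., and Srebro, N. VC classes are adversarially robustly learnable, but only improperly. In *Proceedings of the 32nd Conference on Learning Theory*, 2019.

Nock, R. and Nielsen, F. A Real generalization of discrete AdaBoost. *Artificial Intelligence*, 171:25–41, 2007.

Rudin, C., Daubechies, I., and Schapire, R. E. The dynamics of AdaBoost: Cyclic behavior and convergence of margins. *Journal of Machine Learning Research*, 5:1557–1595, 2004.

Schapire, R. E. and Freund, Y. *Boosting: Foundations and Algorithms*. MIT Press, 2012.

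Schapire, R. E. and Singer, Y. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37(3):297–336, 1999.

## A. Proof of Theorem 3.1

*Proof.* Since $\alpha_t>0$, Eqn. (2) multiplies the weights in $A_t$ by $e^{\alpha_t}$ and all others by $e^{-\alpha_t}$. By Eqn. (1) we have $\epsilon_te^{\alpha_t}=(1-\epsilon_t)e^{-\alpha_t}$. The shares of the two groups in the total weight, previously $1/2-\gamma_t$ and $1/2+\gamma_t$, therefore both become $1/2$. That is,
$$\frac{p_{t+1,i}}{p_{t,i}}=\begin{cases}1/(1-2\gamma_t)&\text{if }i\in A_t,\\[2pt] 1/(1+2\gamma_t)&\text{otherwise.}\end{cases}\tag{3}$$

Suppose that $H(\boldsymbol z)\ne y_i$ for some $\boldsymbol z\in\mathcal N_\epsilon(\boldsymbol x_i)$, and put $s_t=-2\gamma_ty_ih_t(\boldsymbol z)\in(-1,1)$. The ratio in Eqn. (3) is at least $1/(1-s_t)$. Indeed, if $h_t(\boldsymbol z)\ne y_i$, then $i\in A_t$ and equality holds; otherwise $1/(1-s_t)$ is the smaller of the two possible values. In the series
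$$\ln\frac1{1-s_t}=s_t+\frac{s_t^2}{2}+\frac{s_t^3}{3}+\frac{s_t^4}{4}+\cdots,$$
the odd terms sum to $\frac12\ln\frac{1+s_t}{1-s_t}=-y_i\alpha_th_t(\boldsymbol z)$ by Eqn. (1), and the even terms sum to at least $s_t^2/2=2\gamma_t^2$. Hence
$$\ln(np_{T+1,i})=\sum_{t=1}^T\ln\frac{p_{t+1,i}}{p_{t,i}}\ \ge\ -y_i\sum_{t=1}^T\alpha_th_t(\boldsymbol z)+2\sum_{t=1}^T\gamma_t^2\ \ge\ 2\sum_{t=1}^T\gamma_t^2,$$
where the last step uses $H(\boldsymbol z)\ne y_i$. Since the $p_{T+1,i}$ are positive and sum to $1$, this can hold for at most $n\exp(-2\sum_t\gamma_t^2)$ indices $i$. $\square$
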